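# A Tight Optimality Gap for Split Federated Fine-Tuning: Effective Curvature in Place of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated fine-tuning (FedFT), a server trains shared low-rank matrices while each device trains its own task module. Wang, Zhou, Shi and Letaief bounded the optimality gap of this scheme for $L$-smooth losses satisfying the Polyak–Łojasiewicz (PL) inequality with constant $\tau$. For such losses, the best general bound after $n$ stochastic gradients of variance $\sigma^2$ is of order $L\sigma^2/(\tau^2n)$, and it is tight in the worst case. We prove a last-iterate bound in which $L$ is replaced by an effective curvature $\lambda$, measured at the length scale of the gradient noise. An online learning-rate rule then attains the gap $O(\theta(1+\lambda(\theta)/\tau))$, where $\theta=\sigma^2/(\tau n)$, up to an exponentially decaying term and for any numbers of scheduled devices. If the Hessians are $\rho$-Lipschitz, this is $O(\sigma^2/(\tau n)+\rho^{2/3}\sigma^{8/3}\tau^{-7/3}n^{-4/3})$, so the condition number disappears from the leading term without any convexity assumption. For every curvature modulus, a lower bound for all stochastic gradient algorithms shows that this rate is optimal in high dimension, up to an absolute constant, even under Gaussian noise.

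## I. Introduction

Low-rank adaptation (LoRA) [2] makes it possible to fine-tune a foundation model by training few parameters. Wang, Zhou, Shi and Letaief [1] proposed a split version for wireless networks, with the encoder at the server and the task modules on the devices. Their main result, [1, Theorem 1], bounds the optimality gap by a decaying initial gap plus a weighted sum over rounds. Their scheduling design is motivated by the weights in this sum.

That bound needs both repair and sharpening. With learning rate $\eta$ and $K$ devices, its contraction factor is no better than $1-2\tau\eta/K^2$. Its additive term is negative under full participation, so it cannot hold as printed when noisy training starts at a minimizer. Its proof also samples devices uniformly, although the statement allows any policy. We therefore measure our results against the best valid bounds in the literature.

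Federated learning with shared and personal parameters is analyzed in [3], [4], which give stationarity guarantees. Under the PL inequality, the standard analysis of stochastic gradient descent (SGD) [5], [6] charges $L\eta^2\sigma^2$ for the noise of each round and gives the rate $L\sigma^2/(\tau^2n)$. Following the deterministic lower bound of [8], Masiha, Kiyavash and Thiran [7, Theorem 4.3] showed that no algorithm beats this rate over all smooth PL functions.

Better results are known in special settings. Yuan et al. [9] removed the factor $L/\tau$ for convex and nearly convex losses with a stagewise method. Kassing and Kruse [10] obtained local asymptotic rates. For Lipschitz Hessians, the cost of finding an $\varepsilon$-stationary point drops to about $\varepsilon^{-7/2}$ [11]–[13], and our exponent $4/3$ is the PL counterpart of this exponent. To our knowledge, no earlier result determines the global last-iterate gap across these regimes.

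In this paper, we determine how much of the factor $L/\tau$ has to be paid. The contributions are as follows.

- We bound the gap of split FedFT for time-varying learning rates and numbers of scheduled devices. The factor $L$ on the noise of round $t$ is replaced by $\tau+\min\{L,1/s_t\}+\lambda$, where $s_t$ is a remaining sum of learning rates. The contraction factor does not involve $K$. A buffered variant covers non-random schedules.
- We give a learning-rate rule that attains the rate in the abstract, with no logarithmic loss and no knowledge of the noise level or of $\lambda$.
- We prove a matching lower bound for every curvature modulus. The rate in [7] is the endpoint $\lambda=L$.

Several ingredients come from earlier work. Splitting the dynamics by the sign of the local curvature appears in [11]. Moreau envelopes serve as potentials for weakly convex losses in [16]. In convex problems, weights inverse to the remaining sum of learning rates appear in [14], and Condat and Richtárik [15] obtain them from a horizon-dependent envelope. Our lower bound uses the chain principle of [7], [8], [17]. The main new tool is a virtual iterate whose local model is reset at a random, state-dependent rate.

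Section II gives the model and Section III the convergence results. Section IV presents the learning-rate rule and its optimality, and Section V concludes. The proofs are in the Appendix.

## II. System Model

### A. Learning Model

There are $K\ge2$ devices. Let $u\in\mathbb R^{\Omega^{\rm a}}$ collect the low-rank matrices, and let $v_k\in\mathbb R^{\Omega^{\rm t}}$ be the task module of device $k$. As in [1], the objective is

$$F(W)=\frac1K\sum_{k=1}^Kf_k(u,v_k),\qquad W=(u,v_1,\dots,v_K).$$

In round $t=0,\dots,T-1$, a set $\mathcal K_t$ of $N_t\ge1$ devices is scheduled. Each scheduled device yields a stochastic gradient $(g_k^{\rm a},g_k^{\rm t})$ of $f_k$, and

$$u\leftarrow u-\frac{\eta_t}{N_t}\sum_{k\in\mathcal K_t}g_k^{\rm a},\qquad v_k\leftarrow v_k-\gamma_tg_k^{\rm t}\quad(k\in\mathcal K_t).\tag{1}$$

The other task modules do not change. We allow any deterministic positive learning rates with

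$$b_t:=N_t\gamma_t/\eta_t\in[1,K].$$

The algorithm of [1] is the case $\eta_t=\gamma_t=\eta$, in which $b_t=N_t$.

A *phase* is a maximal run of rounds with the same $b_t$. Let $S_t=\sum_{i=t}^{T-1}\eta_i$, and let $s_t$ be the same sum stopped at the last round of the phase containing $t$. We use the norms

$$\|W\|_b^2=\|u\|^2+\frac1b\sum_k\|v_k\|^2 .$$

### B. Scheduling Model

The sizes $N_t$ form an arbitrary fixed sequence. Given the past, $\mathcal K_t$ is uniform among the sets of size $N_t$. This is the model used in the proof in [1]. It also describes the strongest-channel rule of [1], conditionally on the sorted gains, when the gains are i.i.d. over devices and rounds and ties are broken at random. Corollary 1 treats other schedules. We write

$$q_t=\frac{K-N_t}{N_t(K-1)}\le\frac1{N_t}.$$

## III. Problem Formulation

### A. Assumptions and Convergence Results

We keep the five assumptions of [1], with independence made explicit.

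**Assumption 1.** $F$ attains its minimum $F^\star$.

**Assumption 2.** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 3.** Given the past and $\mathcal K_t$, the stochastic gradients are unbiased and independent across devices.

**Assumption 4.** Under the same conditioning, each gradient entry has variance at most $\phi^2$.

**Assumption 5.** $\|\nabla F(W)\|^2\ge2\tau(F(W)-F^\star)$ for all $W$, where $0<\tau\le L$.

Put $\kappa=L/\tau$, $\Delta_0=F(W_0)-F^\star$ and $\epsilon=1/256$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

To measure heterogeneity, let $\zeta\ge0$ be any number such that, for all $W$,

$$\frac1K\sum_k\big(\|\nabla_uf_k(u,v_k)\|-\zeta\big)_+^2\le2L\,(F(W)-F^\star).\tag{2}$$

If the $f_k$ are bounded below, then $\|\nabla f_k\|^2\le2L(f_k-\inf f_k)$ shows that $\zeta^2=2L\sum_k(F^\star-\inf f_k)$ is admissible. In particular, $\zeta=0$ is admissible for identical losses, which is the population form of the i.i.d. setting of [1]. Any uniform bound on $\|\nabla_uf_k-\nabla_uF\|$ is also admissible. The noise level of round $t$ is

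$$\sigma_t^2=\underbrace{\frac{\phi^2\Omega^{\rm a}}{N_t}}_{\text{LoRA}}+\underbrace{\frac{b_t\phi^2\Omega^{\rm t}}{N_t}}_{\text{task modules}}+\underbrace{q_t\zeta^2}_{\text{scheduling}}.\tag{3}$$

The next definition measures how far $F$ is, locally, from a convex function of some directions plus a concave function of the others.

**Definition 1.** A continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,2L]$ is a *curvature modulus* of $F$, in a given Euclidean norm, if the following holds. For every point $a$ there are an orthogonal projection $\Pi$ and differentiable convex functions $P=P\circ\Pi$ and $Q=Q\circ(I-\Pi)$, chosen measurably in $a$, such that

1. $\nabla P$ is $2L$-Lipschitz;
2. for every $r>0$, $\nabla(F-P+Q)$ is $\omega(r)$-Lipschitz on the ball of radius $r$ about $a$.

The *effective curvature* at noise level $\theta$ is

$$\lambda(\theta)=\sup_{r>0}\min\{\omega(r),\theta/r^2\}.$$

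The function $\lambda$ is nondecreasing. Concavity gives $\omega(hr)\le h\,\omega(r)$ for $h\ge1$. Rescaling $r$ by $h^{1/3}$ then gives

$$\lambda(h\theta)\le h^{1/3}\lambda(\theta)\qquad(h\ge1).\tag{4}$$

By Lemma 1(b) below, a constant modulus always exists, and constant moduli require only Assumptions 1–5. **Whenever a non-constant modulus is used, we also assume that each gradient entry has conditional fourth central moment at most $3\phi^4$.** Gaussian noise obeying Assumption 4 satisfies this condition.

**Lemma 1.** *Let $b\in[1,K]$, and take gradients in the inner product of $\|\cdot\|_b$.*

*(a) $F$ is $L$-smooth and satisfies the PL inequality with constant $\tau$.*

*(b) If every $f_k+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$, then $\omega\equiv\ell$ is a modulus. This always holds for $\ell=L$. If every $\nabla^2f_k$ is Hölder with exponent $\nu\in(0,1]$ and constant $\rho$, then $\omega(r)=\min\{2L,\rho(\sqrt b\,r)^\nu\}$ is a modulus.*

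*(c) A round with $b_t=b$ has the form $W_{t+1}=W_t-\eta_t(\nabla F(W_t)+\xi'_t+\xi''_t)$, where, conditionally on the past,*

$$\mathbb E_t[\xi_t'+\xi_t'']=0,\quad\mathbb E_t\|\xi_t'\|_b^2\le C\sigma_t^2,\quad\mathbb E_t\|\xi_t''\|_b^2\le4Lbq_t(F(W_t)-F^\star).$$

*Under the fourth-moment condition, also $\mathbb E_t\|\xi_t'\|_b^4\le C\sigma_t^4$.*

*Proof.* See Appendix A. ∎

Each phase is thus a run of SGD in a fixed norm. The next lemma, which concerns SGD on any Euclidean space, is the core of the paper.

**Lemma 2.** *Let $F$ be $L$-smooth and $\tau$-PL, with minimum $0$ and modulus $\omega$. Let $x_{t+1}=x_t-\eta_t(\nabla F(x_t)+\xi_t)$ for $0\le t<T$, where $\xi_t=\xi_t'+\xi_t''$ and*

$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\|\xi_t'\|^3\le\sigma_t^3,\qquad\mathbb E_t\|\xi_t''\|^2\le A_tF(x_t)$$

*for deterministic $\sigma_t,A_t$. If $\omega$ is constant, $\mathbb E_t\|\xi'_t\|^2\le\sigma_t^2$ may replace the third-moment bound. Put $s_t=\sum_{i=t}^{T-1}\eta_i$. There is an absolute $c_1>0$ such that, if $\eta_tL\le c_1$ and $\eta_tLA_t\le c_1\tau$ for all $t$, then*

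$$\mathbb EF(x_T)\le e^{-\epsilon\tau s_0}F(x_0)+C\sum_{t<T}e^{-\epsilon\tau s_t}\eta_t^2\sigma_t^2\Big[\tau+\min\{L,1/s_t\}+\lambda(\eta_t\sigma_t^2)\Big].$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Optimality gap).** *Let Assumptions 1–5 hold, and let $\omega$ be a modulus of $F$ in each norm $\|\cdot\|_{b_t}$. There is an absolute $c_0>0$ such that, if*

$$\eta_tL\,(1+\kappa b_tq_t)\le c_0\quad\text{for all }t,\tag{5}$$

*then the iterates (1) satisfy*

$$\mathbb EF(W_T)-F^\star\le\underbrace{e^{-\epsilon\tau S_0}\Delta_0}_{\text{initial gap}}+\underbrace{C\sum_{t<T}e^{-\epsilon\tau S_t}\eta_t^2\sigma_t^2\Big[\tau+\min\{L,1/s_t\}+\lambda(\eta_t\sigma_t^2)\Big]}_{\text{noise-related gap}}.\tag{6}$$

*Proof.* See Appendix C. ∎

Theorem 1 has the following consequences.

- **The initial gap decays at a rate independent of $K$.** The exponent per round is of order $\tau\eta_t$, compared with $\tau\eta/K^2$ in [1].

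- **The error floor can be smaller by almost a factor $\kappa$.** The bracket in (6) is at most $4L$, which recovers the standard SGD bound up to constants. Now take the unmodified algorithm of [1] with constant $N_t$, so that $\sigma_t=\sigma_0$. Comparing the sum in (6) with an integral bounds the noise-related gap by
$$C\eta\sigma_0^2\big(1+\log\kappa+\lambda(\eta\sigma_0^2)/\tau\big).$$
The standard bound is of order $\kappa\eta\sigma_0^2$. For Hölder Hessians, $\lambda(\eta\sigma_0^2)\to0$ as $\eta\to0$.

- **The two learning rates should be tied to $N_t$.** If $b_t$ changes in every round, the bracket is of order $L$ and (6) gives only the standard bound. Choosing $\gamma_t=b\eta_t/N_t$ for a fixed $b$ gives a single phase for every sequence $N_t$.

- **Late rounds matter according to a power law.** In a single phase, the bracket grows like $1/S_t$ as $S_t$ falls from $1/\tau$ to $1/L$. The next result shows that this dependence is attained for every schedule.

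**Proposition 1.** *Let $\Omega^{\rm a}\ge2(1+\log_2\kappa)$. For any $N_t$ and any $\eta_t\le1/(2L)$, there is a convex quadratic instance satisfying Assumptions 1–5, with $\Delta_0=0$ and round-dependent Gaussian noise, on which*

$$\mathbb EF(W_T)-F^\star\ge c\sum_{t<T}e^{-4\tau S_t}\eta_t^2\frac{\phi^2\Omega^{\rm a}}{N_t}\Big[\tau+\min\{L,1/S_t\}\Big].$$

*Proof.* See Appendix D. ∎

For literally arbitrary sets $\mathcal K_t$, the sizes $N_t$ alone cannot guarantee convergence, because a device that is never scheduled never trains its task module. The usual remedy of waiting for all devices extends Theorem 1 to such schedules.

**Corollary 1.** *Cut any fixed schedule into frames, where device $k$ appears $n_{k,j}\ge1$ times in frame $j$. Hold the model fixed during each frame, and let every device average its independently drawn gradients. At the end of the frame, apply (1) to these $K$ averages, with $\eta_jL\le c_0$ and $\gamma_j=b\eta_j/K$ for a fixed $b\in[1,K]$. Then (6) holds with frames in place of rounds and with*

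$$\sigma_j^2=\frac{\phi^2(\Omega^{\rm a}+b\,\Omega^{\rm t})}{K^2}\sum_k\frac1{n_{k,j}}.$$

*No bound on the heterogeneity is needed.*

*Proof.* See Appendix C. ∎

We now return to the model of Section II-B. Given a budget of $n=\sum_tN_t$ uploads, the problem is to choose the learning rates so that the gap is small however the channel spreads these uploads over the rounds.

## IV. Proposed Method

### A. Online Learning-Rate Rule

Let $\bar N$ be a known upper bound on $N_t$, for instance $K$. Define

$$h_0=\frac{c_0}{L(\bar N+\kappa)},\qquad U(S)=\frac S{h_0}+\frac n\pi\arccos\big(e^{-\epsilon\tau S/2}\big).$$

The function $U$ is an increasing bijection of $[0,\infty)$. Set

$$S_t=U^{-1}\Big(n-\sum_{i<t}N_i\Big),\qquad\eta_t=S_t-S_{t+1},\qquad\gamma_t=\eta_t/N_t.\tag{7}$$

The rule uses neither future values of $N_t$ nor $\phi$, $\zeta$ or $\omega$. It has $b_t=1$, so the relevant norm is the standard Euclidean one. Write

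$$\mathcal E(\theta)=\theta\big(1+\lambda(\theta)/\tau\big),\qquad\sigma^2=\phi^2(\Omega^{\rm a}+\Omega^{\rm t})+\zeta^2.$$

**Theorem 2.** *Let Assumptions 1–5 hold, and let $\omega$ be a modulus of $F$ in $\|\cdot\|_1$. For every sequence $N_t\le\bar N$ with sum $n$, rule (7) gives*

$$\mathbb EF(W_T)-F^\star\le\exp\Big(-\frac{cn}{\kappa(\bar N+\kappa)}\Big)\Delta_0+C\,\mathcal E\Big(\frac{\sigma^2}{\tau n}\Big).$$

*Proof.* See Appendix E. ∎

With $\theta=\sigma^2/(\tau n)$, Lemma 1(b) gives the following rates.

| Local losses | Order of $\mathcal E(\theta)$ |
|---|---|
| $L$-smooth only | $\kappa\theta$, as in [5]–[7] |
| Curvature at least $-\ell$ | $(1+\ell/\tau)\,\theta$ |
| $\nu$-Hölder Hessians | $\theta+\min\{\kappa\theta,\ \tau^{-1}\rho^{2/(2+\nu)}\theta^{(2+2\nu)/(2+\nu)}\}$ |
| Lipschitz Hessians | $\theta+\min\{\kappa\theta,\ \tau^{-1}\rho^{2/3}\theta^{4/3}\}$ |

In the last row, $\mathcal E(\theta)$ is of the strongly convex order $\theta$ as soon as $n\ge\rho^2\sigma^2/\tau^4$.

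### B. Optimality

We compare rule (7) with all randomized algorithms that obtain at most $n$ stochastic gradients, from adaptively chosen devices and at adaptively chosen points.

**Theorem 3 (Lower bound for every modulus).** *Let $\omega:[0,\infty)\to[0,2L]$ be continuous, concave and nondecreasing. Let $\phi>0$, $\Omega^{\rm a}\ge40\kappa\log(2\kappa n)$ and $\theta_{\rm a}=\phi^2\Omega^{\rm a}/(\tau n)$. For every such algorithm there is an instance satisfying Assumptions 1–5, with identical local losses, modulus $\omega$, Gaussian noise and $\Delta_0\le C\mathcal E(\theta_{\rm a})$, on which the output $\hat W$ satisfies*

$$\mathbb EF(\hat W)-F^\star\ge c\,\mathcal E(\theta_{\rm a}).$$

*The local losses of this instance have curvature at least $-\lambda(\theta_{\rm a})$, and their Hessians have modulus of continuity $\omega$.*

*Proof.* See Appendix F. ∎

Suppose that $\zeta=0$ and $\Omega^{\rm t}\le\Omega^{\rm a}$. By (4), $\mathcal E(\sigma^2/(\tau n))\le2^{4/3}\mathcal E(\theta_{\rm a})$. Hence, under the dimension condition of Theorem 3 and once the initial gap has decayed, rule (7) is minimax optimal up to an absolute constant. This holds for all moduli at once, and for each row of the table.

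## V. Conclusion

We showed that the noise-related gap of split FedFT is governed by the effective curvature $\lambda$. One online learning-rate rule attains the resulting rate for any numbers of scheduled devices, and no stochastic gradient algorithm improves its order in high dimension.

The absolute constants are not optimized. We do not claim that condition (5), the initial-gap term, or the dependence on $\zeta$ and $\Omega^{\rm t}$ is optimal. As in [1], global smoothness and the PL inequality are assumed rather than derived from the LoRA parameterization.

## Appendix

### A. Proof of Lemma 1

(a) For an increment $h=(h_u,h_1,\dots,h_K)$, the first-order Taylor remainder of $F$ has absolute value at most

$$\frac L{2K}\sum_k(\|h_u\|^2+\|h_k\|^2)=\frac L2\|h\|_K^2\le\frac L2\|h\|_b^2.$$

In a Euclidean space, this two-sided bound is equivalent to $L$-smoothness. The squared norm of the gradient is $\|\nabla_uF\|^2+b\sum_k\|\nabla_{v_k}F\|^2$. Since $b\ge1$, the PL inequality is preserved.

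(b) In the first case, take $\Pi=I$, $Q=0$ and $P=F+\frac\ell2\|\cdot\|_b^2$. This $P$ is $2L$-smooth. It is convex because $F+\frac\ell2\|\cdot\|_K^2$ is convex and $b\le K$.

In the second case, let $\Pi$ project onto the positive eigenspaces of $\nabla^2F(a)$. Let $P$ and $Q$ be the quadratic forms whose Hessians are the positive and negative parts of $\nabla^2F(a)$. The Hessian of $F-P+Q$ at $W$ is then $\nabla^2F(W)-\nabla^2F(a)$. If $\|W-a\|_b\le r$, the arguments of each $f_k$ differ by at most $\sqrt b\,r$. This Hessian therefore has norm at most $\min\{2L,\rho(\sqrt b\,r)^\nu\}$.

(c) Let $G_k$ have $u$-block $\nabla_uf_k$, $v_k$-block $b\nabla_{v_k}f_k$, and zeros elsewhere. Define $\hat G_k$ in the same way from the stochastic gradient. The gradient of $F$ in $\|\cdot\|_b$ is $K^{-1}\sum_kG_k$, and (1) subtracts $\eta_tN^{-1}\sum_{k\in\mathcal K_t}\hat G_k$, where $N=N_t$.

Write $G_k=B_k+D_k$, where $B_k$ is the $u$-block of $G_k$ clipped to norm at most $\zeta$. With bars denoting averages over all devices, put

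$$\xi'=\frac1N\sum_{k\in\mathcal K_t}(\hat G_k-G_k)+\frac1N\sum_{k\in\mathcal K_t}(B_k-\bar B),\qquad\xi''=\frac1N\sum_{k\in\mathcal K_t}(D_k-\bar D).$$

Both have conditional mean zero.

A gradient step of size $1/L$ on every $v_k$ shows that $K^{-1}\sum_k\|\nabla_{v_k}f_k\|^2\le2L(F-F^\star)$. Together with (2), this gives $K^{-1}\sum_k\|D_k\|_b^2\le4Lb(F-F^\star)$. Sampling without replacement gives $\mathbb E_t\|\xi''\|_b^2=q_tK^{-1}\sum_k\|D_k-\bar D\|_b^2$, which proves the bound on $\xi''$.

For independent centered vectors $X_i$, expanding the fourth power gives

$$\mathbb E\Big\|\sum_iX_i\Big\|^4\le3\Big(\sum_i(\mathbb E\|X_i\|^4)^{1/2}\Big)^2.\tag{8}$$

Let $V=\phi^2(\Omega^{\rm a}+b\Omega^{\rm t})$. Then $\mathbb E\|\hat G_k-G_k\|_b^2\le V$. Under the fourth-moment condition, Minkowski's inequality gives $\mathbb E\|\hat G_k-G_k\|_b^4\le3V^2$. So the first part of $\xi'$ has second moment at most $V/N$ and fourth moment at most $9V^2/N^2$.

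For the second part, pass to the complement of $\mathcal K_t$ if necessary. This changes only the sign and leaves a sum over $N'=\min\{N,K-N\}\le2N^2q_t$ indices.

We compare with sampling with replacement, as in [18]. Generate the pattern of coincidences of $N'$ independent uniform draws, and label its distinct values by the members of the sampled set in random order. The resulting draws are independent and uniform. Given the sampled set, each of them is uniform on that set. By Jensen's inequality and (8), the second part has fourth moment at most $3(4N'\zeta^2)^2/N^4\le192q_t^2\zeta^4$. The bounds on $\xi'$ follow. ∎

### B. Proof of Lemma 2

Let $t_1$ be the first index with $s_{t_1}\le1/L$. If $t_1=0$, only Step 4 is needed. Otherwise $s_{t_1}\ge1/(2L)$.

**Step 1: The potential.** For $t\le t_1$, put $M=2/\epsilon^2$ and

$$\mu_t=\tau+\frac1{\epsilon s_t},\qquad\Lambda_t(r)=\mu_t+M\omega(r),\qquad\psi_t(r)=\int_0^rr'\Lambda_t(r')\,dr'.$$

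Then $\tau\le\Lambda_t\le\bar\Lambda:=(513+2M)L$. We take $c_1$ small enough that $41\eta_t\bar\Lambda\le1/8$. For $t<t_1$,

$$0\le\mu_{t+1}-\mu_t\le\epsilon\eta_t\mu_{t+1}^2,\qquad\mu_{t+1}\le\tau+512\min\{L,1/s_t\}.\tag{9}$$

Concavity gives $\Lambda_t(r')\ge(r'/r)\Lambda_t(r)$ for $r'\le r$. Integrating, and using monotonicity for the second bound, gives

$$\psi_t(r)-\psi_t(r')\ge\tfrac13\Lambda_t(r)(r^2-r'^2),\qquad\psi_t(r)\le\tfrac12\Lambda_t(r)r^2.\tag{10}$$

The gradient of $Y\mapsto\psi_t(\|Y\|)$ is $\Lambda_t(\|Y\|)Y$. By the same concavity inequality, it is $2\Lambda_t(r)$-Lipschitz on the ball of radius $r$ about the origin. Thus

$$\psi_t(\|Y+Z\|)\le\psi_t(\|Y\|)+\Lambda_t(\|Y\|)\langle Y,Z\rangle+\Lambda_t(\|Y\|+\|Z\|)\|Z\|^2.\tag{11}$$

For the analysis only, we attach a *state* $(a,w)$ to the iterate $x$. The anchor $a$ determines $\Pi,P,Q$ and the remainder $\mathcal R=F-P+Q$ through Definition 1. The vector $w$ lies in the range of $\Pi$. Put

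$$z=x-w,\qquad y=\epsilon(z-a),\qquad r=\|(w,y)\|,\qquad\Phi_t=F(z)+\psi_t(r).$$

The initial state is $(x_0,0)$, so $\Phi_0=F(x_0)$. The vector $w$ will absorb the noise in the convex directions, so that the virtual iterate $z$ receives noise only in the concave ones.

Both $x$ and $z$ lie within $2r/\epsilon$ of $a$. For every $r'\ge0$,

$$\omega(2r'/\epsilon)\le(2/\epsilon)\,\omega(r')\le\epsilon\Lambda_t(r').\tag{12}$$

**Step 2: One move with a fixed anchor.** Fix $t<t_1$ and any state. Drop the index $t$ from $x,\eta,\sigma,A,\xi$. Write $\psi=\psi_{t+1}$, $\Lambda(\cdot)=\Lambda_{t+1}(\cdot)$, $\Lambda=\Lambda(r)$ and $\lambda=\lambda(\eta\sigma^2)$. Define

$$g=\nabla F(z),\quad h=\nabla P(x)-\nabla P(z),\quad e=\nabla\mathcal R(x)-\nabla\mathcal R(z),\quad D=\langle h,w\rangle\ge0.$$

Since $\nabla Q(x)=\nabla Q(z)$, we have $\nabla F(x)=g+h+e$. By (12), $\|e\|\le\epsilon\Lambda r$. The vector $h$ lies in the range of $\Pi$, and co-coercivity gives $\|h\|^2\le2LD$.

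With $d=g+e$, move the state by

$$w^+=w-\eta h-\eta\Pi\xi,\qquad z^+=z-\eta d-\eta(I-\Pi)\xi.$$

Then $z^++w^+=x_{t+1}$, and $w^+$ lies in the range of $\Pi$. Let $r^+$ be the new value of $r$, and put $\delta=\eta(\|d\|+\|\xi'\|+\|\xi''\|)$.

*The loss at $z$.* By smoothness and $2\langle g,d\rangle=\|g\|^2+\|d\|^2-\|e\|^2$,

$$F(z-\eta d)\le F(z)-\tfrac\eta2\|g\|^2-\tfrac\eta4\|d\|^2+\tfrac\eta2\epsilon^2\Lambda^2r^2.\tag{13}$$

The segment from $z-\eta d$ to $z^+$ lies within $2(r+\delta)/\epsilon$ of $a$. Along it, $P$ is constant, $-Q$ is concave, and $\nabla\mathcal R$ is $\Lambda(r+\delta)$-Lipschitz by (12). The linear term has mean zero, so

$$\mathbb E_tF(z^+)\le F(z-\eta d)+\tfrac12\mathbb E_t[\Lambda(r+\delta)\delta^2].\tag{14}$$

*The penalty.* We have $\|w-\eta h\|^2\le\|w\|^2-\eta D$. By (10), replacing $w$ by $w-\eta h$ lowers $\psi$ by at least $\eta\Lambda D/3$. The remaining increment of $(w,y)$ has mean $(0,-\epsilon\eta d)$ and norm at most $\delta$. By (11),

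$$\mathbb E_t\psi(r^+)\le\psi(r)-\tfrac\eta3\Lambda D+\epsilon\eta\Lambda r\|d\|+\mathbb E_t[\Lambda(r+\delta)\delta^2].\tag{15}$$

*The second-order term.* Let $\delta_1,\delta_2,\delta_3$ be the three summands of $\delta$. Since $\delta\le3\max_i\delta_i$, concavity gives

$$\tfrac32\Lambda(r+\delta)\delta^2\le41\sum_{i=1}^3\Lambda(r+\delta_i)\delta_i^2.$$

Including the factor $41$, the first term is at most $\eta\|d\|^2/8$. The third has mean at most $CL\eta^2AF(x)$.

For the second term, assume $\sigma>0$, since otherwise it vanishes. The definition of $\lambda$ gives two facts.

- Testing the radius $\eta\sigma$ and using $1/\eta\ge2L$ gives $\omega(\eta\sigma)\le\lambda$. Hence $\omega(\delta_2)\le\lambda\cdot(1+\|\xi'\|/\sigma)$, and $\mathbb E_t[\omega(\delta_2)\delta_2^2]\le2\lambda\eta^2\sigma^2$. For constant $\omega$, this last bound needs only the second moment.
- Either $\omega(r)\le\lambda$ or $\eta\sigma^2\le r^2\omega(r)$. Hence $\omega(r)\eta^2\sigma^2\le\lambda\eta^2\sigma^2+\eta\,\omega(r)^2r^2$.

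Using $\omega(r+\delta_2)\le\omega(r)+\omega(\delta_2)$ and $M\omega(r)^2\le\epsilon^2\Lambda^2/2$, we obtain

$$\mathbb E_t[\Lambda(r+\delta_2)\delta_2^2]\le(\mu_{t+1}+3M\lambda)\eta^2\sigma^2+\tfrac12\epsilon^2\eta\Lambda^2r^2.$$

Now add (13)–(15) and use $\epsilon\Lambda r\|d\|\le\|d\|^2/8+2\epsilon^2\Lambda^2r^2$. The terms in $\|d\|^2$ cancel. With $\tilde\Phi=F(z)+\psi(r)$,

$$\mathbb E_t[F(z^+)+\psi(r^+)]\le\tilde\Phi-\tfrac\eta2\|g\|^2-\tfrac\eta3\Lambda D+23\epsilon^2\eta\Lambda^2r^2+\mathcal N,\tag{16}$$

where $\mathcal N=C(\mu_{t+1}+\lambda)\eta^2\sigma^2+CL\eta^2AF(x)$. Note that $\mathcal N$ does not depend on the state.

**Step 3: Random resets.** Before the move, replace the state by $(x,0)$ with probability $p=\eta\Lambda/16\le1/2$. This uses independent auxiliary randomness and does not affect the iterates. For the reset state, the right side of (16) is at most $F(x)+\mathcal N$.

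By convexity, $P(x)-P(z)\le\langle\nabla P(z),w\rangle+D$. Also, $Q$ is constant in the direction $w$. With (12), this gives

$$F(x)\le F(z)+\|g\|r+D+\tfrac\epsilon2\Lambda r^2.\tag{17}$$

Since $\psi(r)\ge\Lambda r^2/3$ by (10),

$$p\,(F(x)-\tilde\Phi)\le\frac{\eta\Lambda}{16}\Big(\|g\|r+D-\frac{\Lambda r^2}4\Big)\le\frac\eta8\|g\|^2+\frac\eta{16}\Lambda D-\frac\eta{128}\Lambda^2r^2.$$

By (9), $\tilde\Phi\le\Phi_t+\frac\epsilon2\eta\Lambda^2r^2$. Average (16) over the reset decision, and use $1-p\ge1/2$ and $\frac1{128}-\frac\epsilon2-23\epsilon^2\ge\epsilon$. The result is

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\epsilon\eta\,\mathcal D+\mathcal N,\qquad\mathcal D:=\|g\|^2+\Lambda D+\Lambda^2r^2.$$

The PL inequality at $z$, together with $\tau\le\Lambda$, (10) and (17), gives $\tau\Phi_t\le\mathcal D/2$ and $\tau F(x)\le\mathcal D$. For small $c_1$, the second part of $\mathcal N$ is therefore at most $\epsilon\eta\mathcal D/2$. By (9), for all $t<t_1$,

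$$\mathbb E_t\Phi_{t+1}\le(1-\epsilon\tau\eta_t)\Phi_t+C\eta_t^2\sigma_t^2\big[\tau+\min\{L,1/s_t\}+\lambda(\eta_t\sigma_t^2)\big].\tag{18}$$

**Step 4: Return to the true iterate.** Freeze $w$ at its value at time $t_1$, with $w=0$ if $t_1=0$. For $t_1\le t\le T$, define

$$J(x)=F(x-w)-F(x)+128L\|w\|^2,\qquad\Psi_t=F(x_t)+\frac{s_t}{s_{t_1}}J(x_t).$$

Then $\Psi_t\ge0$ and $\Psi_T=F(x_T)$. If $t_1=0$, then $\Psi_0=F(x_0)$. If $t_1>0$, then $\mu_{t_1}\ge256L$ gives $\Psi_{t_1}\le\Phi_{t_1}$.

Write $G=\nabla F(x_t)$. Smoothness gives

$$\big|J(x_t)-128L\|w\|^2\big|\le\|G\|\|w\|+\tfrac L2\|w\|^2,\qquad\|\nabla J\|\le L\|w\|.$$

If $w\ne0$, the coefficient of $J$ falls in round $t$ by an amount in $[\eta_tL,2\eta_tL]$. Moreover, $F+\beta J$ is $L$-smooth for every $\beta\in[0,1]$. Therefore

$$\begin{aligned}\mathbb E_t\Psi_{t+1}-\Psi_t&\le-\tfrac34\eta_t\|G\|^2+3\eta_tL\|G\|\|w\|-127\eta_tL^2\|w\|^2+\tfrac L2\eta_t^2\mathbb E_t\|\xi_t\|^2\\&\le-\tfrac12\eta_t\mathcal D'+L\eta_t^2\big(\sigma_t^2+A_tF(x_t)\big),\end{aligned}$$

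where $\mathcal D'=\|G\|^2+129L^2\|w\|^2$.

The PL inequality gives $\tau\Psi_t\le\mathcal D'$ and $\tau F(x_t)\le\mathcal D'$. Also $L=\min\{L,1/s_t\}$ for $t_1\le t<T$. Hence $\Psi_t$ satisfies (18) in these rounds. Unrolling both recursions and using $e^{-\epsilon\tau s_{t+1}}\le2e^{-\epsilon\tau s_t}$ proves the lemma. ∎

### C. Proof of Theorem 1 and Corollary 1

Condition on the start of a phase, and work in the norm of that phase. By Lemma 1, Lemma 2 applies to $F-F^\star$ with $A_t=4Lb_tq_t$ and with $C\sigma_t$ in place of $\sigma_t$. Its learning-rate conditions follow from (5) with $c_0=c_1/4$. By (4), the factor in $C\sigma_t$ changes only the absolute constant in front of the sum.

The initial-gap term in Lemma 2 has prefactor exactly one. The bounds for successive phases therefore compose to give (6).

For Corollary 1, each frame is one unbiased SGD step in $\|\cdot\|_b$, with $\xi''=0$. Its noise is a sum of independent centered terms, of which $n_{k,j}$ belong to device $k$ and have weight $1/(Kn_{k,j})$. The second moment is at most $\sigma_j^2$. Under the fourth-moment condition, (8) bounds the fourth moment by $9\sigma_j^4$. Lemma 2 with $A_j=0$ gives the claim. ∎

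### D. Proof of Proposition 1

Let $p$ be the largest power of two not exceeding $\Omega^{\rm a}$. Take distinct columns $e_i$, $0\le i\le\log_2\kappa$, of the normalized $p\times p$ Hadamard matrix, padded with zeros. Set

$$f_k=\tfrac12\sum_i\tau2^i\langle e_i,u\rangle^2,\qquad u_0=0.$$

For round $t$, choose an eigenvalue $h_t=\tau2^i$ in $[\bar h_t/2,\bar h_t]$, where $\bar h_t=\max\{\tau,\min\{L,1/S_t\}\}$. Give each scheduled device the noise $\phi\sqrt p\,Ze_i$, with independent standard Gaussians $Z$. Each entry then has variance at most $\phi^2$. By independence,

$$\mathbb EF(W_T)=\frac12\sum_{t<T}\eta_t^2\frac{\phi^2p}{N_t}\,h_t\prod_{t<j<T}(1-\eta_jh_t)^2.$$

The product is at least $e^{-4h_tS_t}\ge e^{-4}e^{-4\tau S_t}$, and $p\ge\Omega^{\rm a}/2$. ∎

### E. Proof of Theorem 2

The derivative

$$U'(S)=\frac1{h_0}+\frac{\epsilon\tau n}{2\pi\sqrt{e^{\epsilon\tau S}-1}}$$

is decreasing. Hence $N_t=U(S_t)-U(S_{t+1})\ge\eta_tU'(S_t)$. In particular, $\eta_t\le h_0N_t$, which implies (5) because $q_t\le1/N_t$.

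Also $n=U(S_0)\le S_0/h_0+n/2$. Thus $S_0\ge h_0n/2$, which gives the initial-gap term.

There is a single phase, so $s_t=S_t$. Put $y_t=\epsilon\tau S_t$ and $\theta=\sigma^2/(\tau n)$. Since $\sigma_t^2\le\sigma^2/N_t$,

$$\eta_t\sigma_t^2\le\sigma^2/U'(S_t)\le C\theta\sqrt{\min\{y_t,1\}}\;e^{y_t/2}.$$

By (4), $\lambda(\eta_t\sigma_t^2)\le Ce^{y_t/6}\lambda(\theta)$. The $t$-th summand of (6) is therefore at most

$$C\eta_t\,\theta\,(\tau+\lambda(\theta))\,y_t^{-1/2}e^{-y_t/4}.$$

The function $y^{-1/2}e^{-y/4}$ is decreasing and integrable on $(0,\infty)$, and $\eta_t=(y_t-y_{t+1})/(\epsilon\tau)$. Comparing the sum with the integral gives $C\mathcal E(\theta)$. ∎

### F. Proof of Theorem 3

All devices have the same loss $f_k(u,v_k)=f(u)$ and the same oracle, and training starts at $u=0$. It suffices to bound the expected gap for a randomly chosen instance. Write $\theta=\theta_{\rm a}$ and $\lambda=\lambda(\theta)$.

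**Step 1: A chain of gates.** Fix two smooth functions.

- The function $\beta:\mathbb R\to[0,\infty)$ has compactly supported derivative, with $0\le\beta'\le1$ and $\beta'=1$ on $[-2,2]$. Thus $\beta$ is bounded and $\beta(0)\ge2$.
- The function $\chi:[0,\infty)\to[0,1]$ is nonincreasing, equals $1$ on $[0,1/4]$, and equals $0$ on $[1/2,\infty)$.

Let $\vartheta_1,\dots,\vartheta_m$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. For $x\in(\mathbb R^d)^m$, put $\chi_0=1$ and $\chi_j=\chi(\|x_j-\vartheta_j\|)$ for $1\le j<m$. Call gate $j$ *open* if $\chi_j>0$ and *closed* otherwise. Define

$$G(x)=\sum_{j=1}^m\Big[\tfrac12\|x_j\|^2-\chi_{j-1}\,\beta(\langle\vartheta_j,x_j\rangle)+\beta(0)+\tfrac12\Big].$$

The $j$-th bracket is at least $\frac12(\|x_j\|-1)^2$. It vanishes at $x=\vartheta$, and it is at least $2$ if gate $j-1$ is closed. In particular, $\min G=0$.

We claim that, for an absolute $C_0\ge1$,

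$$G(0)\le C_0m,\qquad\|\nabla^2G\|\le C_0,\qquad\|\nabla^3G\|\le C_0,\qquad\|\nabla G\|^2\ge\frac{2G}{C_0m}.\tag{19}$$

Each product $\chi_{j-1}\beta(\langle\vartheta_j,x_j\rangle)$ has derivatives up to order three bounded independently of $d$. Each block occurs in at most two such products. This proves the first three bounds. It also gives $G\le\frac12\|x\|^2+Cm$ and $\|\nabla G-x\|^2\le Cm$, so

$$G\le\|\nabla G\|^2+Cm.\tag{20}$$

If $\|x_j-\vartheta_j\|<1/4$ for all $j$, then $G=\frac12\|x-\vartheta\|^2$ near $x$, and the last bound in (19) holds. Otherwise take the first $j$ with $\|x_j-\vartheta_j\|\ge1/4$, and put $y=\langle\vartheta_j,x_j\rangle$. Since $\chi_{j-1}=1$, $\chi'\le0$ and $\beta\ge0$,

$$\nabla_{x_j}G=(1+a)(x_j-\vartheta_j)+(1-\beta'(y))\vartheta_j\quad\text{for some }a\ge0.$$

If $|y|\le2$, this vector has norm at least $1/4$. If $|y|>2$, its component along $\vartheta_j$ has absolute value at least $1$. Hence $\|\nabla G\|\ge1/4$, and (20) completes the proof of (19).

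We enlarge $C_0$ so that replacing $\vartheta_j$ by $0$ in the $j$-th product changes the gradient of that product by at most $C_0$ in norm. Put $\delta=2^{-10}C_0^{-3}$.

**Step 2: The case $\delta\lambda<2C_0\tau$.** Here $\mathcal E(\theta)\le C\theta$. Take $f=\frac\tau2\|u-u^\star\|^2$, with $u^\star$ uniform on $\{\pm\phi/(\tau\sqrt n)\}^{\Omega^{\rm a}}$ and noise $N(0,\phi^2I)$.

Each answer is equivalent to one observation from $N(u^\star,\phi^2\tau^{-2}I)$. From $n$ observations, any estimate of the sign of a coordinate errs with probability at least $\Pr(N(0,1)>1)>0.15$. The expected gap is therefore at least $0.075\,\theta$, while $\Delta_0=\theta/2$.

**Step 3: Scaling when $\delta\lambda\ge2C_0\tau$.** Let $R$ solve $R^2\omega(R)=\theta$, so that $\omega(R)=\lambda$. Let $m$ be the largest power of two not exceeding $\delta\lambda/(C_0\tau)$, and put $d=\lfloor\Omega^{\rm a}/m\rfloor$. Then

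$$2\le m\le\kappa,\qquad md\ge\Omega^{\rm a}/2,\qquad d\ge\max\{23,\ 8\log((n+1)m)\}.$$

Ignore all but $md$ coordinates of $u$. With $H$ the normalized $m\times m$ Hadamard matrix, set

$$f(u)=\delta\theta\,G(x),\qquad x=(H\otimes I_d)\,u/R.$$

By (19), $f$ is PL with constant $\delta\lambda/(C_0m)\ge\tau$, and $\|\nabla^2f\|\le\lambda/2\le L$. At points a distance $r$ apart, its Hessians differ by at most $\lambda\min\{1,r/R\}\le\omega(r)$. As in the proof of Lemma 1(b), $\omega$ is therefore a curvature modulus. Also $\Delta_0\le C_0\delta\theta m\le\mathcal E(\theta)$.

At a query $x$, let $J$ be the largest index such that gate $J-1$ is open. The oracle adds independent $N(0,\bar\sigma^2I_d)$ noise to blocks $J-1$ and $J$ of $\nabla G$, or only to block $1$ if $J=1$. Here

$$\bar\sigma^2=\frac{\phi^2m}{2(\delta\lambda R)^2}.$$

The entries of $H$ are $\pm m^{-1/2}$, so each entry of the resulting stochastic gradient of $f$ has variance at most $\phi^2$. Using $m\ge\delta\lambda/(2C_0\tau)$ and $\phi^2\Omega^{\rm a}=\tau n\lambda R^2$, we get

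$$\bar\sigma^2md\ge\frac n{8C_0\delta}=128\,C_0^2\,n.\tag{21}$$

**Step 4: Each gate takes many queries to open.** Treat the output as query $n+1$. Let $T_0=0$. For $1\le j\le m/2$, let $T_j$ be the first query at which some gate of index at least $j$ is open, with $T_j=\infty$ if there is none. Put $h=\lfloor8n/m\rfloor$ and

$$\mathcal A_j=\big\{T_j\le\min\{T_{j-1}+h,\ n+1\}\big\}.$$

Fix $j$. Let $\mathbb P$ be the joint law of $\vartheta$, the algorithm's randomness and the transcript. Let $\mathbb Q$ be the corresponding law for a reference oracle, which replaces $\vartheta_j$ by $0$ and treats all gates of index at least $j$ as closed. Under both laws, the times $T_i$ are defined by the true gates.

Under $\mathbb Q$, the queries are independent of $\vartheta_j,\dots,\vartheta_m$. Opening gate $i$ requires $\langle\vartheta_i,x_i\rangle>\frac{\sqrt3}2\|x_i\|$. Hoeffding's inequality [18] and a union bound give

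$$\mathbb Q(\mathcal A_j)\le(n+1)\,m\,e^{-3d/8}\le e^{-d/4}.$$

Stop the transcript at query $\min\{T_j,T_{j-1}+h,n+1\}$, before its answer. The stopped transcript and $\vartheta$ determine $\mathcal A_j$. At every earlier query, all gates of index at least $j$ are closed, and the gradient of a closed gate vanishes. There are two cases.

- If gate $j-1$ is closed, the two oracles answer with the same law.
- If gate $j-1$ is open, both oracles use $J=j$. Their means differ by at most $C_0$, and only in the noisy blocks.

The second case occurs at most $h$ times. By the chain rule and (21), the Kullback–Leibler divergence between the stopped laws is at most $hC_0^2/(2\bar\sigma^2)\le d/32$. By data processing, this divergence is at least $\mathbb P(\mathcal A_j)\log(1/\mathbb Q(\mathcal A_j))-\log2$. Hence

$$\mathbb P(\mathcal A_j)\le\frac{d/32+\log2}{d/4}\le\frac14.$$

**Step 5: Conclusion.** Suppose $T_{m/2}\le n+1$. The increments $T_j-T_{j-1}$, $j\le m/2$, then sum to at most $2n$, so fewer than $m/4$ of them exceed $h$. Thus at least $m/4$ of the events $\mathcal A_j$ occur. The expected number that occur is at most $m/8$, so Markov's inequality gives $\mathbb P(T_{m/2}\le n+1)\le1/2$.

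With probability at least $1/2$, the gates $m/2,\dots,m-1$ are therefore all closed at the output, and then $G\ge m$. The expected gap is at least

$$\frac{\delta\theta m}2\ge\frac{\delta^2}{4C_0}\cdot\frac{\theta\lambda}\tau\ge c\,\mathcal E(\theta),$$

where the last step uses $\lambda\ge\tau$. ∎
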